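\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\LK}{\mathscr{L}_K}
\newcommand{\E}{\textnormal{E}}
\newcommand{\Rad}{\mathfrak{R}_n(H)}

\title{A Pointwise Proof of the K-Medoids Bound\\ for Active Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note simplifies the proof of the main theorem of de Mathelin, Deheeger, Mougeot and Vayatis (2022), which bounds the target risk of a Lipschitz hypothesis by the mean distance from the target sample to the labeled set. Their proof goes through a localized discrepancy. We replace that route by three inequalities at a single target point, and conclude with the same textbook Rademacher bound. The shorter argument proves more: the empirical risk term disappears, the localization parameter needs no lower bound, and the pointwise estimate can hold with equality. It also avoids an intermediate proposition of the original proof, which we show to be false as stated.
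\end{abstract}

\section{Introduction}

In active domain adaptation, a learner holds labeled \textit{source} data and unlabeled \textit{target} data, and may ask for the labels of $K$ target points. A natural rule is to choose them so that target points are, on average, close to a labeled point. This is a K-medoids problem. Theorem~1 of \citet{dM22} justifies the rule by bounding the target risk in terms of that average distance.

Two kinds of argument lead to bounds of this type. Core-set arguments compare the loss at a point with the loss at a nearby labeled point \citep{SS18}. They are short, but they use regularity of the labels, whereas the theorem allows two different labeling functions, neither of which has to be continuous. Discrepancy arguments handle such labels by passing through an ideal hypothesis, and then take a supremum over pairs of hypotheses \citep{MMR09,BD10}. \citet{dM22} follow this second route with a localized discrepancy \citep{Z20}, which they bound in turn by distances.

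We observe that the discrepancy can be left out altogether. It is enough to compare the learned hypothesis with the ideal one at a target point and at its nearest labeled neighbour. Section~\ref{main} states the resulting pointwise estimate (Proposition~\ref{pointwise}) and the risk bound (Theorem~\ref{bound}), which contains the original theorem with its exact constants. Section~\ref{related} compares the argument with earlier ones. The whole proof is in Appendices~\ref{proof-pointwise} and~\ref{proof-bound}.

\section{Active Learning Bounds without Discrepancy}
\label{main}

\subsection{Setup and definitions}
\label{setup}

We keep the setting and notation of \citet{dM22}. The input space $\mathcal{X}$ carries a distance $d$, the output space is $\mathcal{Y}\subset\mathbb{R}$, and $H$ is a class of $k$-Lipschitz maps $\mathcal{X}\to\mathcal{Y}$. The loss $L:\mathcal{Y}\times\mathcal{Y}\to[0,M]$ is symmetric, satisfies the triangle inequality, and is $\mu$-Lipschitz:
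\[
|L(y,z)-L(y',z)|\le\mu|y-y'| \qquad \text{for all } y,y',z\in\mathcal{Y}.
\]
For a distribution $D$ on $\mathcal{X}$, put $\mathcal{L}_D(h,f)=\E_{x\sim D}[L(h(x),f(x))]$. The source and target labeling functions $f_Q,f_P:\mathcal{X}\to\mathcal{Y}$ are arbitrary. As usual, the functions and suprema that we integrate are assumed measurable.

The source sample $\mathcal{S}$ consists of $m$ points drawn from $Q$. The target sample $\mathcal{T}=\{x'_1,\dots,x'_n\}$ is drawn i.i.d.\ from $P$. Points are counted with multiplicity. A batch $\mathcal{T}_K\subset\mathcal{T}$ of $K>0$ queries gives the labeled set $\LK=\mathcal{S}\cup\mathcal{T}_K$, and $d(x',\LK)=\min_{x\in\LK}d(x',x)$. We write $\widehat{P}$ and $\widehat{Q}_K$ for the empirical distributions of $\mathcal{T}$ and $\LK$. With independent uniform signs $\sigma_i$, the Rademacher complexity of $H$ is
\[
\Rad=\E_{\mathcal{T}}\,\E_\sigma\Big[\sup_{h\in H}\frac1n\sum_{i=1}^n\sigma_i h(x'_i)\Big].
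\]

\subsection{Pointwise error}

The bounds involve two tolerances, one for the learned hypothesis and one for the class.

\begin{definition}[\citealp{dM22}]
For $\epsilon\ge0$, the \textbf{localized class} and the \textbf{ideal maximal error} are
\begin{align}
H_\epsilon^K&=\{h\in H \,;\ L(h(x),f_Q(x))\le\epsilon \text{ for all } x\in\LK\},\nonumber\\
\eta_H&=\min_{h\in H}\ \max_{x\in\mathcal{S}\cup\mathcal{T}}\big[L(h(x),f_Q(x))+L(h(x),f_P(x))\big].\label{eta}
\end{align}
\end{definition}

Our preliminary result is deterministic and concerns one target point.

\begin{proposition}
\label{pointwise}
In the setting of Section~\ref{setup}, every $\epsilon\ge0$, $h\in H_\epsilon^K$ and $x'\in\mathcal{T}$ satisfy
\begin{equation}
\label{eq-pointwise}
L(h(x'),f_P(x'))\le 2k\mu\,d(x',\LK)+\epsilon+2\eta_H .
\end{equation}
\end{proposition}

The idea is to follow the gap between $h$ and a hypothesis $h^*$ attaining $\eta_H$. At a labeled point both are close to $f_Q$, so the gap is at most $\epsilon+\eta_H$. It grows at rate at most $2k\mu$ on the way to $x'$. There, $h^*$ is within $\eta_H$ of $f_P$.

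\subsection{Main result: the generalization bound}

Averaging (\ref{eq-pointwise}) over the target sample leads to the risk bound.

\begin{theorem}
\label{bound}
In the setting of Section~\ref{setup}, let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all batches $\mathcal{T}_K$, all $\epsilon\ge0$ and all $h\in H_\epsilon^K$,
\begin{equation}
\label{eq-new}
\mathcal{L}_P(h,f_P)\le\frac{2k\mu}{n}\sum_{x'\in\mathcal{T}}d(x',\LK)+\epsilon+2\eta_H+2\mu\Rad+\sqrt{\frac{M^2\log(1/\delta)}{2n}} .
\end{equation}
In particular, on the same event, whenever $\epsilon\ge\eta_H$,
\begin{equation}
\label{eq-old}
\begin{split}
\mathcal{L}_P(h,f_P)\le{}&\mathcal{L}_{\widehat{Q}_K}(h,f_Q)+\frac{2k\mu}{n}\sum_{x'\in\mathcal{T}}d(x',\LK)+2\epsilon+\eta_H\\
&+2\mu\Rad+\sqrt{\frac{M^2\log(1/\delta)}{2n}} .
\end{split}
\end{equation}
\end{theorem}

Inequality (\ref{eq-old}) is Theorem~1 of \citet{dM22}. Since the event is common to all batches and hypotheses, both may be chosen after seeing the data.

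\section{Related Work and Discussion}
\label{related}

\subsection{Related work}

\textit{Ideal hypotheses in domain adaptation.} Inserting an ideal hypothesis by the triangle inequality is the classical device of \citet{BD10} and \citet{MMR09}. It also appears in \citet{dM22}, as does the estimate that two hypotheses drift apart at rate at most $2k\mu$ away from a labeled point. We take both ideas from these works. Our contribution is to combine them before any average or supremum is taken.

\textit{Nearest labeled neighbours in active learning.} \citet{SS18} compare each point with a labeled neighbour to bound the loss on the pool by the covering radius. \citet{Lin18} relate that loss to the K-medoids objective. \citet{CG23} give a covering radius bound for regression with additive terms for label uncertainty and maximal training error, close in form to (\ref{eq-pointwise}). \citet{Eq26} stresses that the core-set argument works point by point, and derives mean distance bounds for classification. These bounds involve a single labeling rule.

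\textit{Transport bounds for active domain adaptation.} \citet{Guo26} extend the K-medoids criterion to a regularized transport cost. They bound the excess risk of a weighted empirical risk minimizer under covariate shift, again through a discrepancy. This is a different statement, and the only earlier argument for (\ref{eq-old}) that we know of is the original one.

\subsection{Comparison with the existing proof}
\label{comparison}

The original proof is built on the localized discrepancy
\[
\textnormal{disc}_{H_\epsilon^K}(\widehat{Q}_K,\widehat{P})=\max_{h,h'\in H_\epsilon^K}\big|\mathcal{L}_{\widehat{Q}_K}(h,h')-\mathcal{L}_{\widehat{P}}(h,h')\big| .
\]
Besides the Rademacher bound, which both proofs use, it has five steps:
\begin{enumerate}
\item Bound the empirical target risk by the labeled risk, the discrepancy and a joint error.
\item Bound the joint error by the ideal maximal error of the class $H_\epsilon^K$.
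\item Use $\epsilon\ge\eta_H$ to show that $H_\epsilon^K$ and $H$ have the same ideal maximal error.
\item Bound the gap between any two members of $H_\epsilon^K$ at each target point.
\item Bound the discrepancy by treating the target average and the labeled average separately.
\end{enumerate}
The present proof performs the estimate of step~4 for the single pair $(h,h^*)$ and adds one triangle inequality. It never compares two distributions, and it does not need $h^*$ to belong to $H_\epsilon^K$. The other four steps therefore have no role.

Dropping them also closes a gap. Steps 1--3 are meant to yield Proposition~1 of \citet{dM22}, namely that for $\epsilon\ge\eta_H$ and $h\in H_\epsilon^K$, with probability at least $1-\delta$,
\begin{equation}
\label{eq-false}
\mathcal{L}_P(h,f_P)\le\mathcal{L}_{\widehat{Q}_K}(h,f_Q)+\textnormal{disc}_{H_\epsilon^K}(\widehat{Q}_K,\widehat{P})+\eta_H+2\mu\Rad+M\sqrt{\frac{\log(1/\delta)}{2n}} .
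\end{equation}
However, step~2 bounds a sum of two averages, taken over different samples, by the maximum of the pointwise sum. This is not valid, and Appendix~\ref{counterexample} gives a case where (\ref{eq-false}) fails with probability one. Bounding the two averages separately repairs (\ref{eq-false}) with $2\eta_H$ in place of $\eta_H$, but steps 4 and 5 then give $2\epsilon+2\eta_H$ in (\ref{eq-old}). Theorem~\ref{bound} shows that the main theorem is nevertheless true as published.

\subsection{Discussion of the assumptions and limitations}

The condition $\epsilon\ge\eta_H$ is hard to check, because $\eta_H$ depends on unobserved labels, and \citet[Section~4.3]{dM22} list it as a limitation. Inequality (\ref{eq-new}) does not need it. It applies to any $h\in H$, with $\epsilon$ the largest error of $h$ on $\LK$. The coefficients $2k\mu$, $1$ and $2$ of the mean distance, $\epsilon$ and $\eta_H$ are tight for a bound covering all batches (Appendix~\ref{tight}).

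The original proof uses the Lipschitz condition on the loss in the form $L(y,y')\le\mu|y-y'|$. By symmetry and the triangle inequality, this form implies the one in Section~\ref{setup}, so both readings are covered. The original paper also introduces outputs in $\mathbb{R}^q$, but its Rademacher complexity is defined for real outputs only, and its proofs take $\mathcal{Y}\subset\mathbb{R}$, as we do. Proposition~\ref{pointwise} and its proof hold unchanged in any normed output space. Like the original, our argument needs the triangle inequality, and so does not cover the squared loss.

\section{Conclusion and Future Work}

The K-medoids bound for active domain adaptation is the average of one pointwise inequality, plus the usual sampling error. Proving it in this way removes the discrepancy, one term of the bound and one of its hypotheses. Our tightness example uses a poorly chosen batch, and we have not determined the best coefficients for the batch that K-medoids selects.

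\appendix
\bigskip
\noindent{\Large\textbf{Appendix}}
\medskip

\noindent The notation and assumptions are those of Section~\ref{main}. Appendices~\ref{proof-pointwise} and~\ref{proof-bound} form the proof. Appendix~\ref{rademacher} derives, for completeness, the one textbook inequality that it cites. Appendix~\ref{examples} is not used in the proof.

\section{Proof of Proposition~\ref{pointwise}}
\label{proof-pointwise}

\begin{proof}
Let $h^*$ attain the minimum in (\ref{eta}),\footnote{If the minimum is only an infimum, run the proof with $\eta_H+\gamma$ in place of $\eta_H$ and let $\gamma\downarrow0$.} so that its losses against $f_Q$ and against $f_P$ are each at most $\eta_H$ on $\mathcal{S}\cup\mathcal{T}$. Let $x\in\LK$ be nearest to $x'$. Then
\begin{align*}
L(h(x'),f_P(x'))&\le L(h(x'),h^*(x'))+\eta_H\\
&\le L(h(x),h^*(x))+2k\mu\,d(x',x)+\eta_H\\
&\le(\epsilon+\eta_H)+2k\mu\,d(x',\LK)+\eta_H .
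\end{align*}
The first line is the triangle inequality through $h^*(x')$. In the second, each argument of the $\mu$-Lipschitz loss moves by at most $k\,d(x',x)$. The third is the triangle inequality through $f_Q(x)$.
\end{proof}

\section{Proof of Theorem~\ref{bound}}
\label{proof-bound}

\begin{proof}
The standard Rademacher bound \citep[Theorem~11.3]{MRT18} states that if a loss takes values in $[0,M]$ and is $\mu$-Lipschitz in its first argument, then with probability at least $1-\delta$ over the i.i.d.\ sample $\mathcal{T}$, every $h\in H$ satisfies
\begin{equation}
\label{eq-rad}
\mathcal{L}_P(h,f_P)\le\frac1n\sum_{x'\in\mathcal{T}}L(h(x'),f_P(x'))+2\mu\Rad+\sqrt{\frac{M^2\log(1/\delta)}{2n}} .
\end{equation}
This event does not involve $\mathcal{T}_K$ or $\epsilon$. Substituting (\ref{eq-pointwise}) in the sum gives (\ref{eq-new}). If $\epsilon\ge\eta_H$, then $\epsilon+2\eta_H\le2\epsilon+\eta_H$, and (\ref{eq-old}) follows because $\mathcal{L}_{\widehat{Q}_K}(h,f_Q)\ge0$.
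\end{proof}

\section{The standard Rademacher bound}
\label{rademacher}

Inequality (\ref{eq-rad}) concerns ordinary supervised learning, with no queries and no domain shift, and the original proof quotes it in the same form. The derivation below is the familiar coordinate-by-coordinate proof of the contraction lemma \citep{LT91,MZ03}, with the symmetrization done in the same step.

\begin{proof}[Proof of (\ref{eq-rad})]
Put $\ell_h(x)=L(h(x),f_P(x))$, $r_h=\mathcal{L}_P(h,f_P)$ and $\Phi=\sup_{h\in H}\sum_{i=1}^n(r_h-\ell_h(x'_i))$. McDiarmid's inequality \citep{McD89} states that a function of $n$ independent variables, which changes by at most $M$ when one variable is changed, exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(nM^2))$. It applies to $\Phi$. Taking $t=M\sqrt{n\log(1/\delta)/2}$, we are left to show that $\E\Phi\le2\mu n\Rad$.

Fix $h_0\in H$ and write $\bar h=h-h_0$. This centering does not change the Rademacher complexity. It bounds the suprema below from beneath by constants (take $h_0$), so that their expectations exist in $(-\infty,+\infty]$. For any $a:H\to\mathbb{R}$, with $x\sim P$ and an independent uniform sign $\sigma$,
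\begin{align*}
\E\sup_h\big[a(h)+r_h-\ell_h(x)\big]
&\le\sup_g\Big[\tfrac{a(g)}2+r_g\Big]+\E\sup_h\Big[\tfrac{a(h)}2-\ell_h(x)\Big]\\
&\le\E\sup_{g,h}\Big[\tfrac{a(g)+a(h)}2+\ell_g(x)-\ell_h(x)\Big]\\
&\le\E\sup_{g,h}\Big[\tfrac{a(g)+a(h)}2+\mu\big(\bar g(x)-\bar h(x)\big)\Big]\\
&=\E\sup_h\big[a(h)+2\mu\sigma\bar h(x)\big],
\end{align*}
where $g$ and $h$ range over $H$. The second line uses $r_g=\E\,\ell_g(x)$ and $\sup\E\le\E\sup$. The third uses $\ell_g(x)-\ell_h(x)\le\mu|\bar g(x)-\bar h(x)|$, and the absolute value can be dropped because $g$ and $h$ may be exchanged. The fourth is the average over the two values of $\sigma$.

Apply this for $i=1,\dots,n$ in turn, conditionally on the variables of the other indices, with $a$ the sum of the other $n-1$ terms. Each application replaces $r_h-\ell_h(x'_i)$ by $2\mu\sigma_i\bar h(x'_i)$ and does not decrease the expected supremum. Hence $\E\Phi\le2\mu n\Rad$.
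\end{proof}

\section{Examples (cf.\ Section~\ref{related})}
\label{examples}

In both examples $d(x,x')=|x-x'|$ and $L(y,y')=|y-y'|$, so that $\mu=1$.

\subsection{Failure of the intermediate bound}
\label{counterexample}

Take $\mathcal{X}=[-1,1]$, $\mathcal{Y}=[0,2]$ and $M=2$. Let $Q$ be uniform on $[-1,0)$ and $P$ uniform on $[0,1]$. Let $f_Q$ be the indicator of $[0,1]$, let $f_P=f_Q+1$, and let $H$ consist of the constant functions $0$ and $1$.

The two labeling functions differ by $1$ everywhere and the constant $1$ lies between them, so $\eta_H=1$. Choose $\epsilon=1$ and $h=0$. Then $h\in H_\epsilon^K$ and $\mathcal{L}_P(h,f_P)=2$. The discrepancy vanishes because the hypotheses are constant. Moreover,
\[
\mathcal{L}_{\widehat{Q}_K}(h,f_Q)=\frac{K}{m+K},
\qquad
2\Rad=\E\Big|\frac1n\sum_{i=1}^n\sigma_i\Big|\le\frac1{\sqrt n}.
\]
For $m=K=1$, $n=100$ and $\delta=e^{-2}$, the right side of (\ref{eq-false}) is at most $0.5+0+1+0.1+0.2=1.8<2$. Thus (\ref{eq-false}) fails almost surely, whichever point is queried.

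\subsection{Tightness of the coefficients}
\label{tight}

Fix $k,r,\epsilon,\eta>0$. Take $\mathcal{X}=\{0,r\}$ and $H=\{h,h^*\}$, with the following values, which make up $\mathcal{Y}$:
\[
\begin{array}{c|cccc}
x & h & f_Q & h^* & f_P\\ \hline
0 & \epsilon+\eta & \eta & 0 & 0\\
r & \epsilon+\eta+kr & -kr & -kr & -kr-\eta
\end{array}
\]
Both hypotheses are $k$-Lipschitz. The labeling functions differ by $\eta$ at both points and $h^*$ lies between them, so $\eta_H=\eta$. If all labeled points equal $0$ and $r\in\mathcal{T}$, then $h\in H_\epsilon^K$ and $L(h(r),f_P(r))=2kr+\epsilon+2\eta$. This is equality in (\ref{eq-pointwise}).

Now let $Q$ be the point mass at $0$, let $P$ give mass $\alpha\in(0,1)$ to $0$, and let $K=1$. As $n\to\infty$, a target point at $0$ is available as the query with probability tending to one, and the last two terms of (\ref{eq-new}) tend to zero. The mean distance is at most $r$, while $\mathcal{L}_P(h,f_P)\ge(1-\alpha)(2kr+\epsilon+2\eta)$. Since $\alpha$ can be arbitrarily small, none of the three coefficients in (\ref{eq-new}) can be lowered while the others are kept.

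\end{document}
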